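\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Rm}{R_{\rm MDS}}
\newcommand{\Rl}{R^*_{\rm lin}}
\newcommand{\Rr}{R^*_{\rm row}}
\newcommand{\rk}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\title{Benefits and Limits of Linear Coding Across\\ Heterogeneous Cache Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $K$ users with small, unequal caches and $N>K$ files, Ibrahim, Zewail and Yener gave an MDS-coded placement that serves each cache level by a separate layer. We determine, up to $O(K^{2/3})$, the library size at which this scheme becomes optimal among linear placements. The threshold is $\theta K$, where $\theta=(3+\sqrt3)/2\approx2.366$. For $N\le\theta K-30K^{2/3}$, a new linear scheme that couples two cache levels has a smaller load whenever the cache sizes are positive, distinct and interior to the small memory regime. For $N\ge\theta K+1$, no linear placement has a smaller load, even with nonlinear delivery. We also give two converses for the new scheme. For three users, four files and small caches, it is exactly optimal among linear placements. For $N\ge2K$ and two sufficiently different small cache sizes, the better of the two schemes is within one file of the best row-wise linear placement.
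\end{abstract}

\section{Introduction}
In coded caching \cite{mn}, caches are filled before the demands are known, in such a way that one transmission can later serve several users. When the caches differ in size, a transmission has a further use: a user with a large cache can overhear what is sent to the others and use it to decode its own cache. Reference \cite{izy} builds on this to beat the best uncoded placement \cite{izyopt} for any number of users $K$, any $N>K$, and small caches. That scheme is layered. In its $i$th layer, the $i-1$ weakest users store nothing, and the others store equal amounts of maximum distance separable (MDS) parity symbols.

How far this scheme can be improved is known only in special cases. It is optimal for two users \cite{cao}, and for equal caches when $N\ge K(K+1)/2$ \cite{yma}. The coded placement of \cite{gv} is designed for $N\le K$, and applies to larger libraries by adding fictitious users. For $N=K=3$, the trade-off is known for linear schemes \cite{caoxu} and for row-wise placement \cite{tun}, in which different users cache functions of disjoint parts of the files.

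In this work, we show that layering is suboptimal. In our scheme, the weak users are served in groups of three, and the same subfiles also serve pairs made of a weak and a strong user. This reuse creates interference. The caches of the strong users are designed to cancel it, and the interference that they create in turn is aligned by an identity between trilinear forms. For every fixed ratio $N/K$ between $1$ and $\theta=(3+\sqrt3)/2$, the scheme sends $\Omega(K)$ fewer files than \cite{izy} at suitable cache sizes. We then prove a family of lower bounds for linear placement and arbitrary delivery, which shows that $\theta$ cannot be increased.

The service of three users at a time is the case $g=2$ of \cite{gv}, to which our scheme reduces when $N=K$ and all users are weak. The use of multilinear forms follows constructions of exact-repair storage codes \cite{det,dlw}. The converse uses the chain of entropies in \cite[Lemma~2]{yma}, and chains of subspaces like those in the bounds for linear storage codes \cite{pk,emt}.

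\textit{Notation:} $[K]=\{1,\dots,K\}$, $x^+=\max\{x,0\}$, and logarithms are to base $q$. For subspaces, $\rk{A|B}=\dim(A+B)-\dim B$ and $\rk{A;B|C}=\rk{A|C}-\rk{A|B+C}$. The latter is symmetric in $A$ and $B$.

\section{System Model}
A server holds independent files $W_1,\dots,W_N$, each uniform on $\Fq^F$. User $k\in[K]$ stores a function $Z_k$ of the files, of at most $M_kF$ symbols, where $M_1\le\dots\le M_K$. Given demands $\bm d\in[N]^K$, the server broadcasts a function $X$ of the files, of at most $RF$ symbols, and user $k$ estimates $W_{d_k}$ from $(X,Z_k)$. The load $R$ is achievable if the error probability can be made to vanish for all users and demands as $F\to\infty$. Throughout, $L=N-K\ge1$.

\begin{definition}
A placement is \emph{linear} if each $Z_k$ is an $\Fq$-linear function of the files. It is \emph{row-wise} if each file is split into $K$ rows, possibly of unequal lengths, and $Z_k$ depends only on the $k$th rows. We write $\Rl(\bm M)$ and $\Rr(\bm M)$ for the infimum of the loads achievable with linear and with row-wise linear placement, respectively.
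\end{definition}
In both cases the delivery and the decoders may be nonlinear, and $X$ may involve files that nobody requests. Define
\begin{equation}\label{lambda}
\sigma_n=\frac{n(n+1)}{2(n+L)},\qquad
\lambda_k=\sigma_{K-k+1}-\sigma_{K-k}=\frac12-\frac{L(L-1)}{2(N-k+1)(N-k)},
\end{equation}
so that $\lambda_1\ge\dots\ge\lambda_K$. With $M_0=0$, summation by parts puts \cite[Theorem~2]{izy} in the following form. The load
\begin{equation}\label{mds}
\Rm(\bm M)=K-\sum_{k=1}^K\lambda_kM_k
\quad\text{is achievable if}\quad
\Phi(\bm M)\triangleq\sum_{i=1}^K\frac{(K-i+1)(M_i-M_{i-1})}{N-i+1}\le1 .
\end{equation}
The placement that achieves it is linear and row-wise. We call $\Phi\le1$ the small memory regime.

\section{Results}
Fix $s\in\{2,\dots,K\}$. Call the first $s$ users \emph{weak} and the other $n=K-s$ users \emph{strong}. Let $\rho=2s/(s-1)$, and let $\bm e$ have entry $1$ for each weak user and $\rho$ for each strong user. Let $\varepsilon_q=0$ for odd $q$ and $\varepsilon_q=1$ for even $q$. Define
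\begin{equation}\label{gain}
\Lambda_s=\sum_{k\le s}\lambda_k=\frac s2\Big(1-\frac{L(L-1)}{N(N-s)}\Big),\qquad
G_s=\frac{s\big(\Lambda_s-\frac{s+1}{3}\big)-\rho(\sigma_n+\varepsilon_qn)}{2N-s}.
\end{equation}

\begin{theorem}\label{thm_ach}
Let $u\ge0$ be such that $\bm M-u\bm e$ has nonnegative, nondecreasing entries and
\begin{equation}\label{fit}
\Phi(\bm M-u\bm e)+\frac{2u(s+\rho n)}{2N-s}\le1 .
\end{equation}
Then $\Rl(\bm M)\le\Rr(\bm M)\le\Rm(\bm M)-G_su$.
\end{theorem}
\begin{proof}
The scheme is given in Section~\ref{sec_ach}.
\end{proof}

The next theorem identifies libraries for which no linear placement can improve on \eqref{mds}.
\begin{theorem}\label{thm_conv}
If $3L(L-1)\ge N(N-1)$, then $\Rl(\bm M)=\Rm(\bm M)$ whenever $\Phi(\bm M)\le1$.
\end{theorem}
\begin{proof}
See Section~\ref{sec_conv}.
\end{proof}

The two theorems meet at the same ratio $N/K$.
\begin{corollary}\label{cor}
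Let $\theta=(3+\sqrt3)/2$. Over every finite field, the following hold.
\begin{enumerate}
\item[(a)] If $N\ge\theta K+1$, then $\Rl=\Rm$ throughout the small memory regime.
\item[(b)] If $K<N\le\theta K-30K^{2/3}$, then $\Rl(\bm M)<\Rm(\bm M)$ whenever $0<M_1<\dots<M_K$ and $\Phi(\bm M)<1$.
\item[(c)] If $N/K\to\nu\in(1,\theta)$, then $\Rm-\Rl=\Omega(K)$ at some vectors in the small memory regime that have two cache sizes.
\end{enumerate}
\end{corollary}
\begin{proof}
Note that $1-1/\theta=1/\sqrt3$. In case (a), $L/N\ge(L-1)/(N-1)\ge1/\sqrt3$, so Theorem~\ref{thm_conv} applies.

In the other cases, $\eta=1/3-(L/N)^2$ is positive. For $s\le N/2$ we have $N/(N-s)\le1+2s/N$, so \eqref{gain} gives
\begin{equation}\label{est}
\Lambda_s-\frac s3\ge s\Big(\frac\eta2-\frac{s}{3K}\Big).
\end{equation}
Since $\sigma_n\le n/2$, we have $G_s>0$ once the left side exceeds $1/3+3K/(s-1)$.

For (b), put $x=K^{1/3}$. The hypothesis forces $x>21$ and $L/N\le1/\sqrt3-30/(\theta^2x)$, hence $\eta\ge3/x$. With $s=\lceil2x^2\rceil+1$, the right side of \eqref{est} is at least $2x^2(1.5-0.7)/x=1.6x>1/3+1.5x$. Thus $G_s>0$, and Theorem~\ref{thm_ach} applies with any small $u>0$.

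For (c), take $s=\lfloor\eta K\rfloor$, so that $G_s=\Omega(K)$ by \eqref{est}. Take $\bm M=u\bm e$ with $u=L/(s+\rho n)=\Omega(1)$. Then \eqref{fit} holds, and $\Phi(\bm M)\le\sum_kM_k/(L+1)<1$.
\end{proof}

The last two theorems bound what remains to be gained over Theorem~\ref{thm_ach}.
\begin{theorem}\label{thm_two}
Let $N\ge2K$, $3\le s<K$, $M_1=\dots=M_s$, $M_{s+1}=\dots=M_K\ge\rho M_1$, and $\Phi(\bm M)\le1$. Suppose that \eqref{fit} holds with $u=M_1$. Then
\[
0\le\Rm(\bm M)-G_s^+M_1-\Rr(\bm M)\le\begin{cases}1/6,&q\text{ odd},\\5/8,&q\text{ even}.\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm_three}
For $K=3$, $N=4$ and $16M_1+5M_2+15M_3\le30$,
\[
\Rl(\bm M)=3-\frac{3M_1}{5}-\frac{M_2+M_3}{2}=\Rm(\bm M)-\frac{M_1}{10}.
\]
\end{theorem}
\begin{proof}
Theorems~\ref{thm_two} and~\ref{thm_three} are proved in Sections~\ref{sec_two} and~\ref{sec_three}.
\end{proof}

\begin{remark}\label{rem}
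For $N<3K/2$, the choice $s=K$ already gives $G_K=\frac{K(K+1)(3K-2N)}{6N(2N-K)}>0$. For $N\ge(3K+3)/2$, by contrast, no sharing of row-wise linear layers can beat $\Rm$ if, in each layer, all nonempty caches are equal (Section~\ref{sec_two}). In that range the gain comes from coupling different cache sizes.
\end{remark}

\section{Proof of Theorem \ref{thm_ach}}\label{sec_ach}
We first treat files of $F=s(s-1)+2ns$ symbols. By passing to an extension field, assume $q\ge N$. Let $E=\Fq^s$, and choose $v_1,\dots,v_N\in E$ such that any $s$ of them form a basis.

\subsection{Placement Phase}
The row of file $h$ assigned to a weak user $k$ is a linear functional $x^k_h$ on $E$ with $x_h^k(v_h)=0$, which carries $s-1$ symbols. The row assigned to a strong user $f$ is a pair of functionals $(a^f_h,b^f_h)$, which carries $2s$ symbols. The \emph{parities} of these users are
\begin{equation}\label{par}
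x^k_h(v_j)+x^k_j(v_h)\qquad\text{and}\qquad a^f_h(v_j)-b^f_j(v_h),\qquad h,j\in[N],
\end{equation}
respectively. Each user stores a basis of the span of its parities.

\begin{lemma}\label{lem_par}
Let $H\subseteq[N]$. The parities of a weak user with $h,j\in H$ vanish if and only if there is an alternating form $\omega$ with $x_h=\omega(v_h,\cdot)$ for all $h\in H$. Those of a strong user vanish if and only if there is a bilinear form $\omega$ with $(a_h,b_h)=(\omega(v_h,\cdot),\omega(\cdot,v_h))$ for all $h\in H$.
\end{lemma}
\begin{proof}
Sufficiency is clear. For necessity with $|H|\le s$, extend $(v_h)_{h\in H}$ to a basis. The requirements prescribe some rows and columns of the matrix of $\omega$, and the vanishing parities say that these agree where they cross. For $|H|>s$, define $\omega$ from $s$ of the files. The parities between these and any other $h\in H$ then give the required equalities on a basis.
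\end{proof}

Taking $H=[N]$, the caches hold
\[
N(s-1)-\binom s2=\frac{(s-1)(2N-s)}2\qquad\text{and}\qquad 2sN-s^2
\]
symbols, whose ratio is $\rho$. By duality, the lemma also shows that a combination of parities that involves only files in $H$ is a combination of parities with $h,j\in H$.

\subsection{Delivery Phase}
Call a subspace $\mc U$ of the space of requested files \emph{admissible} if, on $\mc U$, the parities of each user among these files determine its own requested file. The server sends the class of the requested files modulo such a $\mc U$. Each user subtracts a representative of that class and decodes.

Suppose first that the demands are distinct, and relabel the files so that $d_k=k$. Then $v_1,\dots,v_s$ is a basis. Let $T$ range over the trilinear forms on $E$ that vanish on basis triples with a repeated index and satisfy
\begin{equation}\label{cyc}
T(x,y,z)=T(x,z,y),\qquad T(x,y,z)+T(y,z,x)+T(z,x,y)=0 .
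\end{equation}
Such a form is given by three symbols with sum zero for each triple of weak users. Below, $i,j,k$ are weak and $f,g$ are strong. Let $\mc U$ consist of the $K$-tuples of files that satisfy, for some $T$,
\begin{align}
x^k_i&=T(v_i,\cdot,v_k), && i\ne k,\label{u1}\\
b^f_i&=T(v_i,v_f,\cdot),\qquad a^f_i(v_i)=T(v_i,v_f,v_f),\label{u2}\\
a^f_i(v_j)&=x^i_f(v_j)+x^i_j(v_f), && j\ne i,\label{u3}\\
a^g_f&=T(\cdot,v_f,v_g)-a^f_g,\qquad b^g_f=a^f_g+b^f_g+T(v_f,v_g,\cdot), && f<g,\label{u4}
\end{align}
and also $b^f_f=0$ if $q$ is even. By \eqref{u1}, the files determine $T$. The free parameters are $T$, the $x^k_k$, the $x^k_f$, and the $(a^f_g,b^f_g)$ with $f\le g$, except for $b^f_f$ when $q$ is even. Therefore
\begin{equation}\label{dim}
\dim\mc U=2\binom s3+s(s-1)+ns(s-1)+2s\binom{n+1}2-\varepsilon_qns=\frac{s^3-s}{3}+ns(K-\varepsilon_q).
\end{equation}

\subsection{Achievability}
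\subsubsection{Weak users}
User $k$ decodes as follows.
\begin{itemize}
\item For $i,j,k$ distinct, its parity on $\{i,j\}$ equals $-T(v_k,v_i,v_j)$, by \eqref{u1} and \eqref{cyc}. So it knows $T(v_k,\cdot,\cdot)$, which gives $x^i_k$ for $i\ne k$, as well as $b^f_k$ and $a^f_k(v_k)$.
\item For $j\ne k$, its parity on $\{k,j\}$ equals $x^k_k(v_j)$, because $x^k_j(v_k)=0$. This gives $x^k_k$.
\item For $j\ne k$, its parity on $\{f,j\}$ equals $a^f_k(v_j)$, by \eqref{u3}. This completes $a^f_k$.
\end{itemize}

\subsubsection{Strong users}
User $f$ decodes as follows.
\begin{itemize}
\item For $i\ne j$ we have $x^i_j(v_f)=T(v_j,v_f,v_i)=b^f_j(v_i)$. So by \eqref{u3} its parity $a^f_i(v_j)-b^f_j(v_i)$ equals $x^i_f(v_j)$. Since $x^i_f(v_f)=0$, it knows $x^i_f$ on a basis.
\item For every requested file $h$, the parities $a^f_h(v_j)-b^f_j(v_h)$ give $\tilde a^f_h=a^f_h-T(\cdot,v_f,v_h)$. Subtracting the parity $a^f_i(v_g)-b^f_g(v_i)$ from $\tilde a^f_i(v_g)$, for each $i$, gives $\tilde b^f_g=b^f_g-T(v_g,v_f,\cdot)$.
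\item For $f<g$, equations \eqref{u4} and \eqref{cyc} give
\[
a^g_f=-\tilde a^f_g,\qquad b^g_f=\tilde a^f_g+\tilde b^f_g,\qquad
a^f_g=-\tilde a^g_f,\qquad b^f_g=\tilde a^g_f+\tilde b^g_f .
\]
So each of the two users recovers the row of its file that is assigned to the other.
\item The parities $a^f_i(v_i)-b^f_i(v_i)$ give $T(\cdot,v_f,v_f)$, and hence $a^f_f$. For odd $q$, \eqref{cyc} gives $T(v_f,v_f,\cdot)=-T(\cdot,v_f,v_f)/2$, and hence $b^f_f$. For even $q$, $b^f_f=0$.
\end{itemize}
Thus $\mc U$ is admissible, and $KF-\dim\mc U$ symbols suffice.

\subsubsection{Repeated demands}
Suppose that $r<K$ files are requested. For each of them choose one requesting user as leader, a weak one if possible. Give the other users distinct fictitious demands among the unrequested files, and construct $\mc U$ for the resulting demand.

Let $\mc O_k$ and $\mc O'_k$ be the spans of the parities of user $k$ among these $K$ files and among the $r$ requested files. By the consequence of Lemma~\ref{lem_par}, the codimension of $\mc O'_k$ in $\mc O_k$ is at most $K-r$ times the length of row $k$. Choose a complement of each $\mc O'_k$ in $\mc O_k$, and let $\mc U_1\subseteq\mc U$ be the subspace on which all the complements vanish. Then $\dim\mc U_1\ge\dim\mc U-(K-r)F$.

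For $w\in\mc U_1$, obtain $\pi(w)$ by deleting the fictitious files and overwriting, in every file, the row of each non-leader with the row of its leader. A weak row $x$ is copied into a strong row as $(x,-x)$. The parities of a copy then reproduce those of the leader.

If the parities of user $k$ vanish at $\pi(w)$, then its leader's space $\mc O'$, and hence its space $\mc O$, vanishes at $w$. So file $d_k$ is zero in $w$, and therefore in $\pi(w)$. Hence $\pi(\mc U_1)$ is admissible. If $\pi(w)=0$, the same argument shows that all requested files are zero in $w$. Then every $\mc O_k$ vanishes at $w$, so $w=0$. Thus $\pi$ is injective, and the server sends $rF-\dim\mc U_1\le KF-\dim\mc U$ symbols.

\subsubsection{Memory sharing}
From \eqref{lambda} and $\Lambda_s=\sigma_K-\sigma_n$,
\begin{equation}\label{ids}
(N-s)\sigma_n=\binom{n+1}2,\qquad N\Lambda_s+s\sigma_n=ns+\binom{s+1}2 .
\end{equation}
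With these identities, \eqref{dim} becomes
\[
\dim\mc U=\frac{(s-1)(2N-s)}{2}\,\big(\Lambda_s+\rho\sigma_n+G_s\big).
\]
Apply the scheme to a fraction $2u(s+\rho n)/(2N-s)$ of each file. It uses memory $u\bm e$, and lowers the load by $u(\sum_k\lambda_ke_k+G_s)$ compared with sending that fraction of $K$ files. By \eqref{fit}, the scheme of \eqref{mds} applies to the rest of the files with memory $\bm M-u\bm e$. The total load is $\Rm(\bm M)-G_su$.

\section{Proof of Theorem \ref{thm_conv}}\label{sec_conv}
Fix a scheme with linear placement. Let $(d_1,\dots,d_N)$ be a uniformly random permutation of the files, whose first $K$ entries are the demands. Define
\[
\gamma_k(j)=\frac1F\,\E\,I\big(Z_1,\dots,Z_k;W_{d_j}\,\big|\,W_{d_1},\dots,W_{d_{j-1}}\big).
\]
Since the files are independent, $\gamma_k(j)$ is nonnegative and nondecreasing in $j$. We omit terms that vanish, after division by $F$, as $F\to\infty$ and the error probability tends to zero. All three converses start from Lemma~\ref{lem_count} below, and two of them use it through the following bound.

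\begin{lemma}\label{lem_main}
For every labeling of the users, every $s\in[K]$ and every integer $\ell\ge1$,
\begin{equation}\label{main}
K-R\le\sum_{k>s}\gamma_k(k)+\frac{\ell-1}{\ell+1}\Big(\sum_{k\le s}M_k-\sum_{j=s+1}^N\gamma_s(j)\Big)
+\frac{2}{\ell(\ell+1)}\Big(\sum_{k\le s}\gamma_k(s)+(\ell-1)\gamma_s(s)\Big).
\end{equation}
\end{lemma}

\subsection{Counting Cache Contents}
Fix $\bm d$. Let cache $k$ have $c_k\le M_kF$ symbols, and write $(Z_1,\dots,Z_s)=\sum_hA_hW_h$. Let $\mc N$ be the sum of the images of the $A_h$ with $h\notin\{d_1,\dots,d_s\}$. Put
\[
V=\Big(\bigoplus_{k\le s}\Fq^{c_k}\Big)\Big/\mc N,\qquad y=\dim V .
\]
Let $\mc Z_k$ and $\mc W_k$ be the images in $V$ of the $k$th summand and of $A_{d_k}$, and let $\mc A_k=\mc Z_k+\mc W_k$.

For arbitrary maps $\zeta_k:\Fq^{c_k}\to\Fq^F$ and independent uniform $z_k\in\Fq^{c_k}$, let $Y_k\in\mc A_k$ be the class of $z_k-A_{d_k}\zeta_k(z_k)$. Define
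\[
b=\max_{\zeta_1,\dots,\zeta_s}\log\big(q^y\Pr[Y_1+\dots+Y_s=0]\big).
\]
Once $X$ is fixed, the decoders are maps of this kind. If the first $s$ users decode correctly, their cache contents solve $\sum_kY_k=0$, and this equation has at most $q^{b+\dim\mc N}$ solutions.

Write $J_k=(Z_1,W_{d_1},\dots,Z_k,W_{d_k})$. The count above and Fano's inequality give $H(J_s|X)\le b+\dim\mc N$, while $H(J_s)=sF+\dim\mc N$. Hence $RF\ge sF-b+H(X|J_s)$. For $k>s$, decodability gives, as in \cite{yma},
\[
H(X|J_{k-1})\ge H(W_{d_k}|J_{k-1},Z_k)+H(X|J_k).
\]
Averaging over $\bm d$, we obtain
\begin{equation}\label{chain}
K-R\le\frac{\E\,b}{F}+\sum_{k>s}\gamma_k(k).
\end{equation}

To bound $b$, we process the users in the order $s,s-1,\dots,1$. Define chains $V=S^0_k\supseteq S^1_k\supseteq\cdots$ by
\[
S^j_s=0,\qquad S^j_{k-1}=S^j_k+(S^{j-1}_k\cap\mc A_k),\qquad j\ge1 .
\]
\begin{lemma}\label{lem_count}
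For every $j\ge1$, we have $jb\le jy-\sum_{k\le s}\rk{\mc Z_k|\mc W_k+S^j_k}$.
\end{lemma}
\begin{proof}
Let $j=1$. The event $\sum_iY_i=0$ implies $Y_1+\dots+Y_k\in S^1_k$ for each $k$. Given $z_1,\dots,z_{k-1}$, this confines the class of $z_k$ to one coset of $\mc W_k+S^1_k$, which has probability at most $q^{-\rk{\mc Z_k|\mc W_k+S^1_k}}$. Multiplying over $k$ proves the claim.

Let $j\ge2$, and fix a nontrivial additive character $\chi$ of $\Fq$. For $\xi$ in the dual of $V$, put $\phi_k(\xi)=|\E\chi(\xi(Y_k))|$. Fourier inversion gives
\[
q^y\Pr\Big[\sum_kY_k=0\Big]\le\Omega\triangleq\sum_\xi\prod_k\phi_k(\xi).
\]
The value $\phi_k(\xi)$ depends only on the restrictions of $\xi$ to $\mc Z_k$ and $\mc W_k$. When the second is fixed, these values are moduli of distinct Fourier coefficients of one unimodular function of $z_k$. By Parseval's identity, their squares sum to at most $1$.

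Now draw $\xi$ with probability $\prod_k\phi_k(\xi)/\Omega$. Let $h(A)$ be the entropy of its restriction to a subspace $A$, and put $\tau_k=h(\mc A_k)-h(\mc W_k)\ge0$. Gibbs' inequality gives $\E\log\phi_k^2\le-\tau_k$, so
\begin{equation}\label{gibbs}
\log\Omega=h(V)+\sum_k\E\log\phi_k\le h(V)-\frac12\sum_k\tau_k .
\end{equation}
The function $\Delta(A)=\dim A-h(A)$ is nondecreasing and supermodular on subspaces, and $\Delta(0)=0$. Supermodularity gives
\[
\Delta(S^i_{k-1})-\Delta(S^i_k)\ge\Delta(S^{i-1}_k\cap\mc A_k)-\Delta(S^i_k\cap\mc A_k).
\]
Sum over $i\le j$ and $k\le s$, and use monotonicity:
\[
j\Delta(V)\ge\sum_k\Big[\Delta(\mc A_k)-\Delta\big(\mc W_k+(S^j_k\cap\mc A_k)\big)\Big]
\ge\sum_k\Big[\rk{\mc Z_k|\mc W_k+S^j_k}-\tau_k\Big].
\]
The last step uses $\mc W_k+(S^j_k\cap\mc A_k)=(\mc W_k+S^j_k)\cap\mc A_k$. Substitute $h(V)=y-\Delta(V)$ in \eqref{gibbs}. Each $\tau_k$ then has coefficient $1/j-1/2\le0$, and the claim follows.
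\end{proof}

\subsection{Proof of Lemma \ref{lem_main}}
Define larger chains $V=P^0_k\supseteq P^1_k\supseteq\cdots$ by
\[
P^j_s=0,\qquad P^j_{k-1}=P^j_k+\mc Z_k+\big(\mc W_k\cap(P^{j-1}_k+\mc Z_k)\big),\qquad j\ge1 .
\]
By induction, $P^j_k$ contains both $S^j_k$ and $\mc Z_{k+1}+\dots+\mc Z_s$. In particular $P^j_0=V$. At step $k$, adding $\mc Z_k$ raises $\sum_{j=1}^\ell\dim P^j$ by $\sum_j\rk{\mc Z_k|P^j_k}$. The further increases, due to the subspaces of $\mc W_k$, telescope in $j$ to $\rk{\mc W_k|P^\ell_k+\mc Z_k}$. Hence
\[
\ell y=\sum_{k\le s}\Big[\sum_{j=1}^\ell\rk{\mc Z_k|P^j_k}+\rk{\mc W_k|P^\ell_k+\mc Z_k}\Big].
\]
Sum Lemma~\ref{lem_count} over $j=1,\dots,\ell$, using $\rk{\mc Z_k|\mc W_k+S^j_k}\ge\rk{\mc Z_k|P^j_k}-\rk{\mc Z_k;\mc W_k|P^j_k}$. With the last identity, this yields
\begin{equation}\label{sum}
\binom{\ell+1}2b\le\binom\ell2y+\sum_{k\le s}\rk{\mc W_k|P^\ell_k}+\sum_{j=1}^{\ell-1}\sum_{k\le s}\rk{\mc Z_k;\mc W_k|P^j_k}.
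\end{equation}
We average the three terms over $\bm d$.
\begin{itemize}
\item Since $\dim\mc N=H(Z_1,\dots,Z_s|W_{d_1},\dots,W_{d_s})$, we have $\E\,y/F\le\sum_{k\le s}M_k-\sum_{j>s}\gamma_s(j)$.
\item We have $\rk{\mc W_k|P^\ell_k}\le\rk{\mc W_k|\mc Z_{k+1}+\dots+\mc Z_s}$. This is the mutual information of $(Z_1,\dots,Z_k)$ and $W_{d_k}$ given the other $s-1$ files among $W_{d_1},\dots,W_{d_s}$. Its mean is $\gamma_k(s)F$.
\item Fix $j$, and put $p_k=\E\rk{\mc W_k|P^j_k}$ and $p_0=0$. The space $P^j_k+\mc Z_k$ depends only on the set $\{d_1,\dots,d_s\}$ and on $d_{k+1},\dots,d_s$. For $k\ge2$, exchanging $d_k$ and $d_{k-1}$ therefore gives
\[
\E\rk{\mc W_k|P^j_k+\mc Z_k}=\E\rk{\mc W_{k-1}|P^j_k+\mc Z_k}\ge p_{k-1}.
\]
So $\E\rk{\mc Z_k;\mc W_k|P^j_k}\le p_k-p_{k-1}$ for all $k\ge1$. The sum over $k$ is at most $p_s=\gamma_s(s)F$.
\end{itemize}
Combining these bounds with \eqref{sum} and \eqref{chain} proves \eqref{main}.

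\subsection{Combining the Bounds}
The hypothesis of Theorem~\ref{thm_conv} says that $\lambda_1\le1/3$, and it implies $L\ge2$. Put $\lambda_k=0$ for $k>K$. For $k\in[K]$,
\[
\mu_k\triangleq\lambda_k-\lambda_{k+1}=\frac{L(L-1)}{(N-k+1)(N-k)(N-k-1)}=\frac{1-2\lambda_k}{N-k-1},
\]
which increases with $k$. Take \eqref{main} with weight $1-3\lambda_1$ for $(s,\ell)=(1,1)$, and with weight $3\mu_s$ for $(s,2)$, $s\in[K]$. The weights are nonnegative and sum to $1$. We get $K-R\le\sum_k\lambda_kM_k+\sum_kE_k$, where
\[
E_k=(1-3\lambda_k+\mu_k)\gamma_k(k)+\sum_{s=k}^K\mu_s\gamma_k(s)-\mu_k\sum_{j=k+1}^N\gamma_k(j).
\]
The function $\gamma_k(\cdot)$ is a nonnegative combination of the step functions $\bm 1\{j\ge t\}$. It therefore suffices to check $E_k\le0$ on these.

For $t\le k$, the value is $1-2\lambda_k-\mu_k(N-k-1)=0$. For $t>k$, it is $\lambda_t-\mu_k(N-t+1)$. At $t=k+1$ this is at most $\lambda_k-(1-2\lambda_k)\le0$. It changes by $\mu_k-\mu_t\le0$ as $t\le K$ increases by one, and it is negative for $t>K$. Thus $R\ge\Rm(\bm M)$, and \eqref{mds} gives equality.

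\section{Proof of Theorem \ref{thm_two}}\label{sec_two}
The left inequality follows from Theorem~\ref{thm_ach} and \eqref{mds}. For the right one, note that row-wise caches are independent given any set of files, so $\gamma_k(j)$ is a sum of single-user terms. Average \eqref{main} over the labelings within each class. This replaces $\gamma_k(j)$ by $\min\{k,s\}\beta(j)+(k-s)^+\beta'(j)$, where $\beta(\cdot)$ and $\beta'(\cdot)$ are nondecreasing.

In the four instances of \eqref{main} used below, $\beta(j)$ and $\beta'(j)$ have nonnegative coefficients for $j\le K$ and nonpositive ones for $j>K$. We may thus replace them by $\beta=\beta(K)$ and $\beta'=\beta'(K)$. Define
\[
D=\Big(ns+\binom{s+1}2\Big)\beta+\binom{n+1}2\beta'-(K-R),\qquad
\delta=N\beta-M_1,\qquad\delta'=(N-s)\beta'+s\beta-M_K .
\]
By \eqref{ids}, $\Rm-R=\Lambda_s\delta+\sigma_n\delta'-D$. The instances $(1,1)$, $(K,2)$, $(s,2)$ and $(s,3)$ read
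\begin{equation}\label{four}
D\ge0,\qquad D\ge\frac{s\delta+n\delta'}3,\qquad D\ge\frac{s\delta}3,\qquad D\ge\frac{s\delta}2-\frac{s(s-1)(M_1+\delta)}{12N}.
\end{equation}
Give the second bound the weight $w_0=3\sigma_n/n$. Since $L\ge n+2$, we have $\sigma_n\le n/4$ and $w_0\le3/4$.

If $\Lambda_s\le s/3$, give the third bound the weight $3\Lambda_s/s-w_0$, which is nonnegative because $\lambda_k$ is nonincreasing. Give the first bound the remaining weight. This shows $R\ge\Rm$.

If $\Lambda_s>s/3$, give the fourth bound the weight
\[
w=\frac{12N(\Lambda_s/s-1/3)}{2N-s+1},
\]
and the third the weight $1-w-w_0$. As $L\ge N/2$, \eqref{gain} gives $\Lambda_s/s\le3/8-(s-2)/(8N)$. Hence $w\le(N-3s+6)/(4N-2s+2)\le1/4$ for $s\ge3$, and the weights are nonnegative. Both $\delta$ and $\delta'$ cancel, leaving
\[
\Rm-R\le\frac{(s-1)(\Lambda_s-s/3)}{2N-s+1}M_1\le G_sM_1+\frac{s/3+\rho(\sigma_n+\varepsilon_qn)}{2N-s}M_1 .
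\]
By \eqref{fit}, $(s+\rho n)M_1/(2N-s)\le1/2$. So the last term is at most $1/6$ for odd $q$ and $5/8$ for even $q$, which proves the theorem.

For Remark~\ref{rem}, consider a layer in which $n$ users have memory $u$ and the others have none. The first two bounds in \eqref{four} hold for it with $\beta=\delta=0$, for any $n\in[K]$. Also $w_0\le1$ when $2L\ge K+3$. So the layer lowers the load by at most $\sigma_nu$. Since $\sigma_n$ is the sum of the $n$ smallest $\lambda_k$, all layers together lower it by at most $\sum_k\lambda_kM_k$.

\section{Proof of Theorem \ref{thm_three}}\label{sec_three}
Here $\lambda_k=1/2$ and $G_3=1/10$. With $s=3$ and $u=M_1$, condition \eqref{fit} is the hypothesis of the theorem, so Theorem~\ref{thm_ach} gives achievability.

For the converse, Lemma~\ref{lem_count} with $s=3$ and $j=2$ reads
\[
2b\le2y-\rk{\mc Z_3|\mc W_3}-\rk{\mc Z_2|\mc W_2}-\rk{\mc Z_1|\mc W_1+(\mc A_2\cap\mc A_3)}.
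\]
Let $r_I(t)$ be the mean rank of the placement matrix restricted to the users in $I$ and to $t$ random files. Put $c=c_1+c_2+c_3$. Then $\E\,y=c-r_{123}(1)$ and $\E\rk{\mc Z_3|\mc W_3}=c_3+r_{12}(2)-r_{123}(2)$, and similarly for user $2$.

For the last term, project $V$ onto the coordinates of user $1$ modulo the image of file $d_4$. Let $V_k$ be the projection of $\mc W_k$. Then $\mc A_2$ and $\mc A_3$ project to $V_2$ and $V_3$, so the mean of that term is at least $c_1-r_1(2)-\kappa$, where $\kappa=\E\rk{V_2\cap V_3|V_1}$. Therefore
\[
2\E\,b\le c+\kappa+\big[r_{123}(2)-2r_{123}(1)\big]+\big[r_{123}(2)+r_1(2)-r_{12}(2)-r_{13}(2)\big]\le c+\kappa,
\]
by subadditivity of rank in the files and submodularity in the users. Next,
\begin{align*}
\kappa&\le\E\dim(V_2\cap V_3)=2r_1(2)-r_1(1)-r_1(3),\\
\kappa&\le\E\rk{V_2;V_3|V_1}=2r_1(3)-r_1(2)-r_1(4).
\end{align*}
Twice the first bound plus three times the second gives
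\[
5\kappa\le\big[r_1(2)-2r_1(1)\big]+4r_1(3)-3r_1(4)\le r_1(4)\le M_1F .
\]
By \eqref{chain}, $3-R\le(M_1+M_2+M_3)/2+M_1/10$.

\section{Numerical Results}
Table~\ref{tab} evaluates the scheme of Section~\ref{sec_ach} for odd $q$, without memory sharing. The uncoded column is $K-\sum_k(K-k+1)M_k/N$, the optimal load under uncoded placement when $\sum_kM_k\le N$ \cite{izyopt}. For $K=100$ and $N=150$, the gain over uncoded placement grows from $2.45$ files with the scheme of \cite{izy} to $3.53$ files. The last row shows that the additional gain is small when $N/K$ is close to $\theta$.

\begin{table}[h]
\centering
\caption{Worst-case delivery loads.}\label{tab}
\begin{tabular}{rrr|cc|rrr}
\hline
$K$&$N$&$s$&$M_1$&$M_K$&Uncoded&$\Rm$&Theorem~\ref{thm_ach}\\ \hline
3&4&3&0.833&0.833&1.750&1.750&1.667\\
10&15&8&0.875&2.000&6.567&6.310&6.273\\
100&150&70&0.879&1.783&67.61&65.16&64.09\\
1000&2000&300&1.085&2.178&594.39&570.74&570.34\\ \hline
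\end{tabular}
\end{table}

\section{Conclusion}
We have shown that, among linear placements, the layered MDS scheme for small heterogeneous caches becomes optimal at $N=\frac{3+\sqrt3}{2}K+O(K^{2/3})$. Below this size it is beaten by a code that couples weak and strong caches. Our converses do not cover nonlinear placement. We have also not determined the exact threshold inside the $O(K^{2/3})$ window, or the optimal linear load below it for general cache sizes.

\end{document}
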